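# Minimum-Volume Nonnegative Matrix Factorization: Limits of Sparseness and Uniqueness

Claude

*Autonomous unpublished manuscript*

***Abstract*— Zhou *et al.* proved that minimum-volume nonnegative matrix factorization (NMF) of rank $r$ puts a zero in every row of the encoding matrix, and conjectured an improvement to about $r-1$ zeros per row. We show how far this improvement can go. Among unique solutions with an entrywise positive basis matrix, the least total number of zeros is $r^2-\Theta(r^{3/2})$, with a constant asymptotically between $1$ and $\sqrt2$. The lower bound follows from inequalities on the contacts between the data and the facets of the enclosing simplex. These inequalities are asymptotically sufficient when only $o(r)$ facets have less than full contact. Uniqueness cannot be replaced by genericity of the data. For every $r\ge4$, there is an open set of rank-$r$ data, arbitrarily close to data with pure sources, on which the solutions form a transportation polytope of dimension $\lfloor (r-2)^2/4\rfloor$. Its interior points have fewer than $3r^2/4$ zeros.**

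***Index Terms*— Identifiability, minimum-volume simplex, nonnegative matrix factorization, sparseness.**

## NOTATION

| Symbol | Meaning |
|---|---|
| $\mathcal I_r$ | The set $\{1,\dots,r\}$, where $r\ge2$. |
| $\mathbf e_i,\ \mathbf 1,\ \mathbf I,\ \mathbf J$ | Unit vector, all-ones vector, identity matrix, all-ones matrix. |
| $\succeq,\ \succ$ | Entrywise inequalities. |
| $\Vert\cdot\Vert,\ \Vert\cdot\Vert_1$ | Euclidean norm, and sum of the absolute values of all entries. |
| Stochastic | Nonnegative, with every column summing to one. |

## I. INTRODUCTION

Nonnegative matrix factorization (NMF) writes a data matrix as $\mathbf V=\mathbf{WH}$, with a nonnegative basis matrix $\mathbf W$ of $r$ columns and a nonnegative encoding matrix $\mathbf H$. A standard way to choose among the many factorizations is to minimize the volume of the simplex spanned by the basis [1], [2]. A zero of $\mathbf H$ then records a data point lying on a facet of this simplex.

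Zhou *et al.* [1] proposed the volume as a means of obtaining sparseness. They proved that every row of a locally optimal $\mathbf H$ contains a zero [1, Prop. 5], and that the optimum is unique under the pure sources assumption [1, Lemma 1]. They also posed an open problem. Expecting $r-1$ data points on every facet, they conjectured an improvement parallel to their Proposition 3, in which the columns of $\mathbf H$ that vanish in any given row have rank $r-1$.

Geometers have studied these contacts as well. Klee [3] showed that every facet of a locally minimal simplex touches the convex hull of the data at the facet's centroid. Contact types were analyzed by Klee and Laskowski for triangles [4], by Vegter and Yap [5], and by Zhou and Suri for tetrahedra [6]. One side of a minimal triangle may touch a single data point, so the conjecture cannot hold literally. The question is how much of it survives as $r$ grows.

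Later work on NMF leaves this question open. Fu *et al.* [7] and Lin *et al.* [8] proved uniqueness for sufficiently scattered data. That sufficient condition requires $r-1$ zeros per row [9], whereas the recent account [10] still records only one zero per row for a general solution. Krone and Kubjas [11] proved that an infinitesimally rigid NMF has at least $r^2-r+1$ zeros in its two factors together. Their result concerns NMF without a volume criterion and does not apply to a positive basis.

This paper gives three results.

1) A strict local minimizer with $\mathbf W\succ0$ has more than $r^2-\sqrt2\,r^{3/2}$ zeros in $\mathbf H$, compared with the $r$ zeros guaranteed in [1]. For such minimizers, the conjectured total is correct to first order.

2) The order of the loss is sharp. For $r\ge16$, there are unique solutions with $\mathbf W\succ0$ in which every row has only $r-\lfloor\sqrt r\rfloor+3$ zeros.

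3) For $r\ge4$, uniqueness fails on an open set of rank-$r$ data. On this set, about a quarter of the $r(r-1)$ parameters of the simplex are undetermined, and about a quarter of the conjectured zeros can be missing.

Section II gives the lower bound, Section III constructs unique solutions with few zeros, and Section IV treats nonuniqueness. Section V concludes. The longer proofs are in the appendices.

## II. SPARSENESS OF STRICT MINIMIZERS

### A. The Model

Let $\mathbf V\in\mathbb R^{M\times N}$ be stochastic. We consider the exact and penalized models of [1]:

$$\min\ \det(\mathbf W^{\mathrm T}\mathbf W)\quad\text{s.t. }\mathbf V=\mathbf{WH},\ \mathbf W\succeq0,\ \mathbf H\succeq0, \tag{1}$$

$$\min\ \tfrac12\|\mathbf V-\mathbf{WH}\|^2+\tfrac\alpha2\det(\mathbf W^{\mathrm T}\mathbf W)\quad\text{s.t. }\mathbf W\succeq0,\ \mathbf H\succeq0, \tag{2}$$

where $\alpha>0$. Both include the following assumptions:

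A1) $\mathbf W\in\mathbb R^{M\times r}$ has rank $r$;

A2) $\mathbf 1^{\mathrm T}\mathbf W=\mathbf 1^{\mathrm T}$.

In (1), $\mathbf H$ is then stochastic. A local minimizer is *strict* if all other feasible pairs near it have larger cost. A solution is *unique* if it is the only global minimizer up to a permutation of the columns of $\mathbf W$ and the rows of $\mathbf H$. Unique solutions are strict.

If $\mathbf Q$ is invertible and $\mathbf 1^{\mathrm T}\mathbf Q=\mathbf 1^{\mathrm T}$, the substitution

$$(\mathbf W,\mathbf H)\mapsto(\mathbf{WQ}^{-1},\mathbf{QH}) \tag{3}$$

preserves $\mathbf{WH}$ and the column sums of both factors. It divides $\det(\mathbf W^{\mathrm T}\mathbf W)$ by $(\det\mathbf Q)^2$. When $\mathbf V$ has rank $r$, any two feasible pairs of (1) are related in this way.

We also use a consequence of Hadamard's inequality.

*Fact 1:* The absolute determinant of an invertible matrix is at most the product of the $\ell_1$-norms of its columns, with equality only if each column has one nonzero entry. By compactness, a stochastic matrix whose absolute determinant is close to $1$ is close to a permutation matrix.

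### B. The Lower Bound

*Definition 1:* Let $\mathcal U_i$ be the span of the columns of $\mathbf H$ whose $i$th entry is zero, and let $c_i=r-\dim\mathcal U_i\ge1$. Facet $i$ is *flush* if $c_i=1$. For $\mathbf c=(c_1,\dots,c_r)$, put

$$\Delta(\mathbf c)=\max_{\emptyset\ne S\subseteq\mathcal I_r}\left[\sum_{i\in S}c_i-\binom{|S|}{2}\right].$$

Row $i$ of $\mathbf H$ has at least $r-c_i$ zeros. Read literally, the conjecture in [1] says that all facets are flush.

*Theorem 1:* Let $(\mathbf W,\mathbf H)$ be a strict local minimizer of (1) or (2).

1) If $\mathbf W\succ0$, then
$$\Delta(\mathbf c)\le r-1, \tag{4}$$
and $\mathbf H$ has more than $r^2-\sqrt2\,r^{3/2}$ zeros.

2) If $\mathbf W$ has $\omega$ zeros, then $\mathbf H$ has more than $r^2-2r\sqrt{r+\omega}$ zeros.

The proof is given in Appendix A. By part 2), the conjectured total holds to first order for strict minimizers whose basis has $o(r^2)$ zeros.

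*Remark 1:* Some restriction on $\mathbf W$ is necessary. Put

$$\mathbf P_\eta=(1-\eta)\mathbf I+(\eta/r)\mathbf J,\qquad \mathbf V=\left[\tfrac{1}{r-1}(\mathbf J-\mathbf I),\ \mathbf P_\eta\right],$$

with $\eta>0$ small. Every feasible pair of (1) has $|\det\mathbf W|\ge\det\mathbf P_\eta$. After a permutation, $\mathbf W$ is therefore close to $\mathbf I$, and $\mathbf H$ is close to $\mathbf V$. Thus $h_{ji}>0$ for distinct $i,j\in\mathcal I_r$, and the equations $\sum_jw_{ij}h_{ji}=0$ force $\mathbf W=\mathbf I$. This unique solution has exactly one zero per row of $\mathbf H$.

## III. UNIQUE SOLUTIONS WITH FEW ZEROS

### A. A Near Converse

*Theorem 2:* Let $c_1,\dots,c_r$ be positive integers, $n$ of which exceed $1$. Suppose that

$$\Delta(\mathbf c)\le r-1-\frac n2-\sqrt{2r}. \tag{5}$$

Then there is a stochastic matrix $\mathbf H$ with the following properties.

1) Row $i$ has exactly $r-c_i$ zeros, and they lie in linearly independent columns.

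2) For every stochastic $\mathbf W\in\mathbb R^{M\times r}$ of rank $r$, the pair $(\mathbf W,\mathbf H)$ is the unique solution of (1) for $\mathbf V=\mathbf{WH}$.

The right sides of (4) and (5) differ by a factor of at most $2+o(1)$, and they are asymptotically equal when $n=o(r)$.

*Corollary 1:* Let $z(r)$ be the least number of zeros of $\mathbf H$ over all unique solutions of (1) with $\mathbf W\succ0$. Then

$$r^2-\sqrt2\,r^{3/2}<z(r)<r^2-r^{3/2}+4r.$$

*Proof:* The lower bound is Theorem 1. For $r\ge16$, take every $c_i$ equal to $c=\lfloor\sqrt r\rfloor-3$. Then

$$2\Delta(\mathbf c)=c(c+1)\le r-5\sqrt r+6\le r-2-2\sqrt{2r},$$

so (5) holds. For $r<16$, the choice $\mathbf H=\mathbf I$ suffices. ∎

For any $o(r)$ rows, the leading constant is also determined.

*Corollary 2:* For $s\in\mathcal I_r$, let $\gamma(r,s)$ be the largest $c$ such that some unique solution of (1) with $\mathbf W\succ0$ has $s$ rows of $\mathbf H$ with at most $r-c$ zeros each. Put

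$$\rho=\min_{u\in\mathcal I_s}\left(\frac{r-1}{u}+\frac{u-1}{2}\right),\qquad \theta=1-\frac{s/2+\sqrt{2r}}{r-1}.$$

Then $\lfloor\theta\rho\rfloor\le\gamma(r,s)\le\rho$. In particular, $\gamma(r,s)\sim\rho$ if $s=o(r)$, and $\gamma(r,s)\sim\sqrt{2r}$ if also $s\ge\sqrt{2r}$.

*Proof:* For the upper bound, apply (4) to $u$ of the $s$ rows. For the lower bound, we may assume $c=\lfloor\theta\rho\rfloor\ge2$. Take $c_1=\dots=c_s=c$ and all other $c_i=1$. Then $\Delta(\mathbf c)=\max_{u\in\mathcal I_s}[uc-\binom u2]\le\theta(r-1)$, which is (5). ∎

### B. The Construction

The first step reduces Theorem 2 to the positivity of the quadratic form

$$q(\mathbf B)=\|\mathbf B^{\mathrm T}\mathbf 1\|^2+\operatorname{tr}(\mathbf B^2).$$

*Lemma 1:* For $i\in\mathcal I_r$, let $\mathcal B_i$ be a subspace of $\{\mathbf e_i,\mathbf 1\}^\perp$ of dimension $c_i-1$. Suppose that $q(\mathbf B)>0$ for every nonzero $\mathbf B$ whose $i$th row lies in $\mathcal B_i$ for all $i$. Then the conclusion of Theorem 2 holds.

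The proof is given in Appendix B. It places the contacts around the facet centroids, as Klee's theorem [3] requires, and uses the standard second-order optimality argument. Positive columns are then added to turn local uniqueness into global uniqueness, a device used for ordinary NMF in [11, Cor. 4.7].

*Example 1:* Let $r=4$, and let row $i$ of $\mathbf B$ be $x_i(\mathbf e_{i+1}-\mathbf e_{i+2})^{\mathrm T}$, with indices modulo $4$. Then $q(\mathbf B)=\sum_i x_i^2+(x_1-x_2+x_3-x_4)^2$. The corresponding $\mathbf H$ consists of the cyclic shifts of $(0,3,3,6)^{\mathrm T}/12$ and $(0,5,5,2)^{\mathrm T}/12$, followed by $\mathbf P_\eta$. It gives a unique solution with no flush facet.

For large $r$, we need subspaces on which $\operatorname{tr}(\mathbf B^2)$ becomes positive after few linear constraints are imposed. Polynomials provide them.

*Lemma 2:* Let $f_i(t)=\sum_{k=0}^{d-1}x_{ik}(t-i)^k$, $i\in\mathcal I_n$, be real polynomials, not all zero. If

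$$\sum_{i=1}^n x_{ik}\,i^l=0\qquad(0\le l\le k<d), \tag{6}$$

then

$$G:=-\sum_{i,j=1}^n|i-j|\,f_i(j)f_j(i)>0.$$

The proof is given in Appendix C. The lemma is a matrix-valued form of the classical conditional definiteness of odd powers of the distance [12]. Its useful feature is that the number of constraints, $\binom{d+1}2$, does not depend on $n$.

It remains to enforce (6) through the term $\|\mathbf B^{\mathrm T}\mathbf 1\|^2$. Multiplying $b_{ij}$ by a large number and dividing $b_{ji}$ by the same number leaves $\operatorname{tr}(\mathbf B^2)$ unchanged. Each of the $n$ nonzero rows can therefore be made large outside about $n/2$ positions, which accounts for the term $n/2$ in (5). Appendix D carries this out and proves Theorem 2.

## IV. NONUNIQUENESS ON OPEN SETS OF DATA

One might expect a small random perturbation of the data to make every minimizer strict, so that Theorem 1 would apply almost always. This is false, even with only $r+1$ data points.

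*Theorem 3:* Let $r=p+a$ with $p,a\ge2$. There is a $\sigma_0>0$, depending only on $r$, with the following property. Let $\mathbf V'=[\mathbf v_1,\dots,\mathbf v_r]$ be stochastic of rank $r$, and let $\mathbf V=[\mathbf V',\mathbf v_0]$, where

$$\mathbf v_0=\sum_{l=p+1}^{r}\left(\frac1a+\mu_l\right)\mathbf v_l-\sum_{i=1}^p\beta_i\mathbf v_i. \tag{7}$$

Suppose that all $\beta_i$ and $\mu_l$ are positive, that $\sigma:=\sum_i\beta_i=\sum_l\mu_l<\sigma_0$, and that all entries of $\mathbf V'$ exceed $r\sigma$. Then, up to permutation, the optimal basis matrices of (1) are exactly those with columns

$$\mathbf w_i=\mathbf v_i\quad(i\le p),\qquad \mathbf w_l=\mathbf v_l+a\sum_{i=1}^py_{il}(\mathbf v_l-\mathbf v_i)\quad(l>p), \tag{8}$$

where $\mathbf Y=(y_{il})$ is any nonnegative $p\times a$ matrix with row sums $\beta_i$ and column sums $\mu_l$. All these basis matrices are positive.

The proof is given in Appendix E. The matrices $\mathbf Y$ form a transportation polytope of dimension $(p-1)(a-1)$, and the map (8) is affine and injective. For $p=\lfloor r/2\rfloor$, the dimension is $\lfloor(r-2)^2/4\rfloor$.

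The coefficients in (7) depend continuously on $\mathbf V$, and $\sum\beta_i=\sum\mu_l$ follows from the column sums. The hypotheses therefore define a nonempty open set among the rank-$r$ matrices with unit column sums. Adding columns in the relative interior of the convex hull gives such an open set for every $N>r$.

Theorem 3 limits both guarantees in [1]. As $\sigma\to0$, the data tend to a matrix with pure sources, so the uniqueness in [1, Lemma 1] does not extend to almost all nearby data.

As for sparseness, let $\mathbf Y\succ0$. The first $p$ columns of $\mathbf H$ then have $r-1$ zeros each, the next $a$ have $a-1$ each, and the last has $p$. For $p=\lfloor r/2\rfloor$, the total is

$$r^2-a(p+1)=r^2-\lfloor(r+1)^2/4\rfloor<3r^2/4.$$

Thus strictness in Theorem 1 cannot be replaced by global optimality and generic data.

## V. CONCLUSION

For unique solutions with a positive basis, the total number of zeros conjectured in [1] is correct up to a worst-case loss of order $r^{3/2}$. Without uniqueness, a constant fraction of these zeros can be lost on an open set of data.

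Two questions remain open. We have not determined the constant in Corollary 1 within $[1,\sqrt2]$, although $\sqrt2$ is the correct constant for $s$ rows when $\sqrt{2r}\le s=o(r)$. We also do not know whether $\lfloor(r-2)^2/4\rfloor$ is the largest dimension that the solution set can have throughout an open set of data.

## APPENDIX A: PROOF OF THEOREM 1

Fix $S\subseteq\mathcal I_r$ with $s=|S|\ge2$. Consider the $r\times r$ matrices $\mathbf E$ whose $i$th row is orthogonal to $\mathcal U_i$ for $i\in S$ and is zero for $i\notin S$. They form a space of dimension $\sum_{i\in S}c_i$. The product $\mathbf{EH}$ vanishes wherever $\mathbf H$ does, so $(\mathbf I+t\mathbf E)\mathbf H\succeq0$ for small $|t|$.

Impose the $r$ linear conditions $\mathbf 1^{\mathrm T}\mathbf E=0$. The range of $\mathbf E$ then lies in the space $\mathcal T$ of zero-sum vectors supported on $S$, which has dimension $s-1$. Let $\mathbf E_{\mathcal T}:\mathcal T\to\mathcal T$ be the restriction of $\mathbf E$. Then

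$$\det(\mathbf I+t\mathbf E)=\det(\mathbf I+t\mathbf E_{\mathcal T}).$$

1) Require the symmetric part of $\mathbf E_{\mathcal T}$ to be a scalar $\lambda\mathbf I$. This adds $\binom s2-1$ linear conditions. If $\sum_{i\in S}c_i>r-1+\binom s2$, some $\mathbf E\ne0$ satisfies all the conditions. Changing its sign if necessary, assume $\lambda\ge0$.

All eigenvalues of $\mathbf E_{\mathcal T}$ have real part $\lambda$, so $|\det(\mathbf I+t\mathbf E)|\ge1$ for $t\ge0$. Since $\mathbf W\succ0$, the substitution (3) with $\mathbf Q=\mathbf I+t\mathbf E$ is feasible for small $t>0$. By A1) it changes $\mathbf W$, and it does not increase the cost. This contradicts strictness.

Hence $\sum_{i\in S}c_i\le r-1+\binom s2$ for $s\ge2$. The case $s=1$ follows from $c_i+c_j\le r$ and $c_j\ge1$, which proves (4). Averaging over all sets of size $s=\lceil\sqrt{2r}\rceil\le r$ gives

$$\frac1r\sum_{i=1}^r c_i\le\frac{r-1}s+\frac{s-1}2<\sqrt{2r}.$$

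The number of zeros is at least $r^2-\sum_ic_i$, as required.

2) Require instead that $\mathbf E_{\mathcal T}=0$ and that $\mathbf{WE}$ vanish wherever $\mathbf W$ does. These are at most $(s-1)^2+\omega$ conditions. Now $\mathbf E^2=0$, so $\mathbf I+t\mathbf E$ has determinant $1$ and inverse $\mathbf I-t\mathbf E$. For small $t$, the substitution (3) is feasible and preserves the cost. Strictness therefore gives

$$\sum_{i\in S}c_i\le r+\omega+(s-1)^2.$$

If $r+\omega\le r^2$, averaging with $s=\lceil\sqrt{r+\omega}\rceil$ yields $\sum_ic_i<2r\sqrt{r+\omega}$. Otherwise the claim is trivial. ∎

## APPENDIX B: PROOF OF LEMMA 1

*The contacts.* Put $\mathcal U_i=(\mathcal B_i+\mathbb R\mathbf e_i)^\perp$. This space has dimension $r-c_i$ and contains $\mathbf g_i=(\mathbf 1-\mathbf e_i)/(r-1)$. In the affine space $\{\mathbf h\in\mathcal U_i:\mathbf 1^{\mathrm T}\mathbf h=1\}$, choose a small full-dimensional simplex with centroid $\mathbf g_i$, and let $\mathcal C_i$ be its vertex set. It consists of $r-c_i$ linearly independent stochastic vectors, each vanishing only in position $i$. Let $\mathbf H_0$ have all these vectors as its columns.

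*Local uniqueness.* We claim that $\mathbf I$ is a strict local maximizer of $\det\mathbf Q$ on

$$\mathcal Q=\{\mathbf Q:\mathbf 1^{\mathrm T}\mathbf Q=\mathbf 1^{\mathrm T},\ \mathbf{QH}_0\succeq0\}.$$

If not, there are matrices $\mathbf I+\varepsilon_k\mathbf E_k\in\mathcal Q$ of determinant at least $1$, with $\varepsilon_k\downarrow0$, $\|\mathbf E_k\|=1$ and $\mathbf E_k\to\mathbf E$. The relations

$$\mathbf 1^{\mathrm T}\mathbf E=0,\qquad(\mathbf{Eh})_i\ge0\ \ (\mathbf h\in\mathcal C_i),\qquad \sum_i(\mathbf{Eg}_i)_i=-\frac{\operatorname{tr}\mathbf E}{r-1} \tag{9}$$

hold for every $\mathbf E_k$ and for $\mathbf E$, the last being a consequence of the first. Since $\mathbf g_i$ is the average of $\mathcal C_i$, they imply $\operatorname{tr}\mathbf E_k\le0$. Moreover,

$$0\le\log\det(\mathbf I+\varepsilon_k\mathbf E_k)=\varepsilon_k\operatorname{tr}\mathbf E_k-\tfrac12\varepsilon_k^2\operatorname{tr}(\mathbf E_k^2)+O(\varepsilon_k^3).$$

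It follows that $\operatorname{tr}\mathbf E=0$ and $\operatorname{tr}(\mathbf E^2)\le0$.

All the inequalities in (9) are thus equalities for $\mathbf E$, so its $i$th row lies in $\mathcal B_i+\mathbb R\mathbf e_i$. Its column sums vanish, and hence $\mathbf E=\mathbf B-\operatorname{diag}(\mathbf B^{\mathrm T}\mathbf 1)$ for some $\mathbf B\ne0$ with rows in the spaces $\mathcal B_i$. But then $\operatorname{tr}(\mathbf E^2)=q(\mathbf B)>0$, a contradiction.

*Global uniqueness.* Put $\mathbf H=[\mathbf H_0,\mathbf P_\eta]$, with $\mathbf P_\eta$ as in Remark 1. For $0<\eta<1$, this matrix has rank $r$ and the same zeros as $\mathbf H_0$.

Suppose that, along a sequence $\eta\to0$, there are non-permutation matrices $\mathbf Q_\eta\in\mathcal Q$ with $\mathbf Q_\eta\mathbf P_\eta\succeq0$ and $|\det\mathbf Q_\eta|\ge1$. The products $\mathbf Q_\eta\mathbf P_\eta$ are stochastic, and their absolute determinants tend to $1$. By Fact 1, $\mathbf Q_\eta\to\mathbf I$ after row permutations, contrary to local uniqueness. For small $\eta$ there is therefore no such matrix, and (3) gives the conclusion for every $\mathbf W$. ∎

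## APPENDIX C: PROOF OF LEMMA 2

By (6), the polynomial $\sum_ix_{ik}(t-i)^k$ vanishes identically. Hence

$$F_k(t):=\sum_{i<t}x_{ik}(t-i)^k=-\sum_{j\ge t}x_{jk}(t-j)^k$$

is supported on $[1,n]$. Use the first expression for $F_k$ and the second for $F_l$. The beta integral gives

$$\begin{aligned}\int F_kF_l\,dt&=-\sum_{i<j}x_{ik}x_{jl}\int_i^j(t-i)^k(t-j)^l\,dt\\&=-\frac{k!\,l!}{(k+l+1)!}\sum_{i<j}x_{ik}x_{jl}(j-i)^{k+1}(i-j)^l.\end{aligned}$$

Summing over $k,l$ and using $(k+l+1)!=\int_0^\infty y^{k+l+1}e^{-y}dy$, we obtain

$$\frac G2=\sum_{k,l}\frac{(k+l+1)!}{k!\,l!}\int F_kF_l\,dt=\int\!\!\int_0^\infty\left(\sum_{k=0}^{d-1}F_k(t)\frac{y^k}{k!}\right)^2ye^{-y}\,dy\,dt.$$

Thus $G\ge0$. If $G=0$, every $F_k$ vanishes almost everywhere. Examining the intervals $(1,2),\dots,(n,n+1)$ in turn then shows that all $x_{ik}$ vanish. ∎

## APPENDIX D: PROOF OF THEOREM 2

We construct the subspaces required by Lemma 1. If $n=0$, take them all to be zero. Otherwise assume $c_1\ge\dots\ge c_r$, and let $d$ be the largest index in $\mathcal I_n$ with $c_d\ge d$. Then $c_i\ge d$ for $i\le d$, and $c_i\le d$ for $i>d$.

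*Step 1: variables and constraints.* Give each $i\in\mathcal I_n$ a vector $\mathbf x_i$ of $\max(c_i,d)$ variables. The first $d$ are the coefficients of the polynomial $f_i$ in Lemma 2, and the others are called extra. Let $\Phi(\mathbf x)=\sum_i\Phi_i\mathbf x_i\in\mathbb R^m$ list the left sides of (6) and all the extra variables. Then

$$m=\binom{d+1}2+\sum_{i\le d}(c_i-d)=\sum_{i\le d}c_i-\binom d2\le\Delta(\mathbf c). \tag{10}$$

In particular $\binom{d+1}2\le r$, so $d<\sqrt{2r}$. By Lemma 2, $G$ is positive definite on $\ker\Phi$.

*Step 2: interpolation.* Put $\nu=\lfloor n/2\rfloor$. Define

$$\mathcal N_i=\{i,i+1,\dots,i+\nu\}\subseteq\mathcal I_n,\qquad \pi_i(t)=\prod_{j\in\mathcal N_i}(t-j),$$

where the elements of $\mathcal N_i$ are reduced modulo $n$. For any $i,j\in\mathcal I_n$, we have $j\in\mathcal N_i$ or $i\in\mathcal N_j$.

For a polynomial $f$, write $[f]=(f(1),\dots,f(n),0,\dots,0)\in\mathbb R^r$. Let $\mathcal Z=\{[f]:\deg f\le\nu+d\}$, so that $[\pi_if_i]\in\mathcal Z$. By (5) and (10),

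$$\dim\mathcal Z\le\nu+d+1\le r-m.$$

There is therefore a surjective linear map $\Lambda:\mathbb R^r\to\mathbb R^m$ that vanishes on $\mathcal Z$.

By interpolation at $\nu+1$ points, any vector can be made to vanish on $\mathcal N_i$ by subtracting an element of $\mathcal Z$. Thus $\Lambda$ remains surjective on the vectors that vanish on $\mathcal N_i$. Choose such a vector $\mathbf y_i$, depending linearly on $\mathbf x_i$, with $\Lambda\mathbf y_i=\Phi_i\mathbf x_i$.

*Step 3: the matrix.* Let $\delta>0$ and $K\ge1$. The rows of $\mathbf B$ beyond the $n$th are zero. For $i\le n$, row $i$ is

$$K\big([\pi_if_i]+\delta\mathbf y_i\big)+\mathbf s_i.$$

The first term vanishes on $\mathcal N_i$. The vector $\mathbf s_i$ is supported on $\mathcal N_i$, where its entries are

$$s_{ij}=\begin{cases}-\dfrac{|i-j|\,f_i(j)}{K\pi_j(i)},& i\notin\mathcal N_j,\\[2mm] \operatorname{sign}(j-i)\,|i-j|^{1/2}f_i(j),& i\in\mathcal N_j.\end{cases}$$

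Row $i$ depends linearly on $\mathbf x_i$ alone, and $b_{ii}=0$.

Let $j\in\mathcal N_i$. If $i\in\mathcal N_j$, then $b_{ij}b_{ji}=-|i-j|f_i(j)f_j(i)$. Otherwise

$$b_{ij}b_{ji}=-|i-j|\,f_i(j)\left(f_j(i)+\delta\,\frac{y_{ji}}{\pi_j(i)}\right).$$

Consequently $\operatorname{tr}(\mathbf B^2)=G+\delta G'$ for a quadratic form $G'$ independent of $K$ and $\delta$. Fix $\delta>0$ so small that $G+\delta G'$ is positive definite on $\ker\Phi$.

*Step 4: positivity.* We have

$$\Lambda(\mathbf B^{\mathrm T}\mathbf 1)=K\delta\,\Phi(\mathbf x)+\Lambda\sum_i\mathbf s_i, \tag{11}$$

and the last term is bounded uniformly for $\|\mathbf x\|=1$ and $K\ge1$.

Suppose that unit vectors $\mathbf x^{(K)}$ with $q(\mathbf B)\le0$ exist along a sequence $K\to\infty$. Since $\operatorname{tr}(\mathbf B^2)$ is bounded, so is $\mathbf B^{\mathrm T}\mathbf 1$, and (11) gives $\Phi(\mathbf x^{(K)})\to0$. A limit point is then a unit vector in $\ker\Phi$ with $G+\delta G'\le0$, a contradiction.

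For large $K$, therefore, $q(\mathbf B)>0$ whenever $\mathbf x\ne0$. In particular, the map from $\mathbf x_i$ to row $i$ is injective. Its image has dimension at least $c_i$ and lies in $\mathbf e_i^\perp$. Choose $\mathcal B_i$ of dimension $c_i-1$ in the intersection of this image with $\mathbf 1^\perp$, and take $\mathcal B_i=\{0\}$ for $i>n$. Lemma 1 completes the proof. ∎

## APPENDIX E: PROOF OF THEOREM 3

Put $\alpha_l=1/a+\mu_l$. For a feasible pair, write $\mathbf H=[\mathbf H',\mathbf h_0]$. Since $\mathbf V'=\mathbf{WH}'$, minimizing the cost means maximizing $|\det\mathbf H'|$.

The vectors (8) sum to one, and they are positive because the entries of $\mathbf V'$ lie in $(r\sigma,1]$. They satisfy

$$\alpha_l\mathbf v_l=\frac1a\mathbf w_l+\sum_{i\le p}y_{il}\mathbf w_i,\qquad \mathbf v_0=\frac1a\sum_{l>p}\mathbf w_l.$$

They therefore give feasible pairs with

$$\det\mathbf H'=\prod_{l>p}(a\alpha_l)^{-1}\ge e^{-a\sigma}.$$

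Now take any feasible pair with $|\det\mathbf H'|\ge\prod_l(a\alpha_l)^{-1}$. We show that it has the form (8). By Fact 1, choosing $\sigma_0$ small makes $\mathbf H'$ as close to $\mathbf I$ as desired, after a row permutation. Multiply column $l$ by $\alpha_l$ for each $l>p$, and write the result as

$$\begin{bmatrix}\mathbf X&\mathbf Y\\ \mathbf Z&\mathbf U\end{bmatrix},\qquad \mathbf X\in\mathbb R^{p\times p}.$$

Its absolute determinant is at least $a^{-a}$. Since $\mathbf X$ is close to $\mathbf I$ and $\mathbf Y$ is close to zero, we may assume

$$\kappa:=\sigma+\|\mathbf X^{-1}\|_1\|\mathbf Y\|_1<1/a.$$

Let $\zeta_i$ be the column sums of $\mathbf Z$, and let $\zeta=\sum_i\zeta_i$. Fact 1 gives

$$|\det\mathbf X|\le\prod_i(1-\zeta_i)\le e^{-\zeta}.$$

By A1), the columns of $\mathbf H$ obey the relation (7). The first $p$ entries of $\mathbf h_0$ are nonnegative, so $\mathbf{Y1}\succeq\mathbf X\boldsymbol\beta$. Hence $\|\mathbf Y\|_1\ge\sigma-\sigma\zeta$, and

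$$\|\mathbf U\|_1=1+\sigma-\|\mathbf Y\|_1\le1+\sigma\zeta.$$

Since $\|\cdot\|_1$ is submultiplicative, $\|\mathbf U-\mathbf{ZX}^{-1}\mathbf Y\|_1\le1+\kappa\zeta$. Fact 1 and the arithmetic–geometric mean inequality now yield

$$a^{-a}\le|\det\mathbf X|\,|\det(\mathbf U-\mathbf{ZX}^{-1}\mathbf Y)|\le e^{-\zeta}\left(\frac{1+\kappa\zeta}{a}\right)^a\le a^{-a}e^{-(1-a\kappa)\zeta}.$$

Thus $\zeta=0$ and equality holds throughout. The equality cases, together with the closeness of $\mathbf H'$ to $\mathbf I$, give $\mathbf Z=0$, $\mathbf X=\mathbf I$ and $\mathbf U=\mathbf I/a$.

The column sums of $\mathbf Y$ are therefore $\mu_l$. Its total sum is $\sigma$ and $\mathbf{Y1}\succeq\boldsymbol\beta$, so its row sums are $\beta_i$. Solving $\mathbf V'=\mathbf{WH}'$ for $\mathbf W$ gives (8). ∎
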